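# The Price of One Forward Pass: $K$ Output Heads Need $K$ Times the Width in Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural active learner can score $K$ classes by running a scalar network on $K$ long vectors, or by running a network with $K$ output heads once. Ban et al. (ICLR 2024) adopted the second design to save a factor $K$ in computation, and analyzed it near initialization at a width polynomial in $K$. We ask how far this width can be reduced, and whether the saving survives at the best width. Let each class have neural tangent norm at most $B$, and let $\rho$ be the scale of the output layer. We show that $K$ heads need width

$$\widetilde\Theta\Big(K\Big(\frac{B^8}{\rho^2\epsilon^6}+\frac{B^2}{\epsilon^2}\Big)\Big)$$

to represent the class scores to a small accuracy $\epsilon$ near initialization. For long vectors, the same width without the factor $K$ suffices. The result holds for the nonlinear network, at every fixed depth, with or without an exploration network. At equal worst-case accuracy, one pass therefore saves nothing with two layers, and can cost $K$ times more with three. For linearized two-layer networks with unrestricted weights, the factor $K$ persists up to $K\approx(B/\epsilon)^4$ and then stops growing.

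## 1 Introduction

An active learner uses its class scores both to predict and to decide which labels to request. Its guarantees usually rest on scores that are accurate at the scale of the margin between the two best classes. For neural learners, this accuracy comes from making the network wide enough to imitate its Neural Tangent Kernel (NTK) near initialization.

The methods of [2, 3] turn an instance $x\in\mathbb R^d$ into $K$ long vectors $e_k\otimes x$ and evaluate a scalar network on each. Ban et al. [1] replace these $K$ evaluations by one evaluation of an exploitation network with $K$ heads, followed by an exploration network that reads an embedding of the first. They report large speed-ups at a fixed width. Their theory assumes a width polynomial in the horizon, the NTK norm and $K$.

A count of forward passes compares costs only if the two designs need the same width. One might hope that they do, since a union bound over $K$ heads usually costs only $\log K$. We show that the true cost is a factor $K$ (Table 1).

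**Table 1.** Worst-case resources for accuracy $\epsilon$ near initialization, up to logarithmic factors. Here $L$ is the depth and $\mu=B^8/(\rho^2\epsilon^6)+B^2/\epsilon^2$. An exploration network adds further cost.

| Design | Width | Multiplications per round |
|---|---|---|
| Long vectors [2, 3] | $\mu$ (sufficient) | $K\mu d+(L-2)K\mu^2$ |
| $K$ heads [1] | $K\mu$ (necessary and sufficient) | $K\mu(d+K)+(L-2)K^2\mu^2$ |

*Lower bound.* We construct a 0-1 loss problem with $K$ instances on which every narrower network near initialization is wrong or unconfident at least half of the time. This holds however the weights are trained and however many labels are available.

*Upper bound.* We give explicit weights that match the lower bound in both width and distance from initialization. At the initialization of [1], the optimal width is $\widetilde\Theta(K^2B^8/\epsilon^6)$.

*Unrestricted weights.* For the linearized two-layer model we remove every constraint on the weights. The worst-case error at width $m$ is then $\widetilde\Theta(B\min\{\sqrt{K/m},\,m^{-1/6}\})$.

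## 2 Related Work

The NTK was introduced in [4], and the role of the output scale was studied in [5]. The analyses of neural active learning in [1, 2, 3] build on perturbation bounds for wide networks [6, 7]. They give sufficient widths only.

The closest results on width concern a single output. For two-layer networks and tangent margin $\gamma$, Ji and Telgarsky [8] prove that width $\widetilde O(\gamma^{-8})$ suffices and that the linearized model needs $\Omega(\gamma^{-1/2})$. Chen et al. [9] extend the eighth-power upper bound to deep networks. Munteanu et al. [10] reach $\widetilde O(\gamma^{-2})$ with a coupled, rescaled initialization, and prove an $\Omega(\gamma^{-1})$ lower bound. The two terms of $\mu$ correspond to these two upper bounds, although their margin is defined by a pointwise norm rather than an RKHS norm.

For several outputs, [11] studies the NTK spectrum, and [12] studies neuron sharing under weight decay. Liu and Yang [13] bound the width that random layers need to separate two sets. We know of no earlier lower bound in which the number of classes multiplies the width that is sufficient for one class.

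We borrow three ideas: the count of ReLUs that change sign [6], the sampling of an infinite-width representation [8, 15], and the sign symmetry that decouples activation patterns from weights [14]. Our additions are a covering of the network's increments on a cluster of instances, and a leave-one-head-out analysis of the interference between heads.

## 3 Problem Definition

Instances are unit vectors, and $h(x)[k]$ is the expected loss of predicting class $k$ at $x$. In a stream of $T$ i.i.d. instances, $\mathbf N(T)$ is the expected number of queries and $\mathbf R(T)$ is the expected cumulative excess loss over the Bayes classifier. The depth $L\ge2$ is fixed, and positive constants $c,C$ depend only on $L$. We write $|\cdot|$ for the Euclidean norm and $\sigma$ for the ReLU.

**Networks.** The exploitation network is

$$f_1(x)=\sqrt m\,Vg_{L-1}(x)\in\mathbb R^K,\qquad g_0=x,\quad g_l=\sigma(W_lg_{l-1})\in\mathbb R^m .$$

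At the initialization $\theta_0$, hidden weights are independent $N(0,2/m)$ and output weights are independent $N(0,\rho^2/m)$. The choice in [1] is $\rho=K^{-1/2}$, and the choice in [2] is $\rho=1$.

The exploration network $f_2$ has the same form, with independent weights. Its input is the normalized end-to-end embedding of [1], which is the unit vector along $(g_1,\sqrt m\,g_{L-1},\dots,\sqrt m\,g_{L-1})$ with $K$ copies of the last block. Let $f$ be either $f_1$ or $f_1+f_2$. The proofs in [1] assume zero initial output, so we define the score as

$$F(x;\theta)=f(x;\theta)-f(x;\theta_0).$$

The long-vector score of class $k$ is defined in the same way, from a scalar network evaluated at $e_k\otimes x$.

**Definition 3.1 (Class norm).** For a function $g$ on a set of instances, $\|g\|_*$ is the least value of $(\mathbb E|v(w)|^2)^{1/2}$ over representations

$$g(x)=\mathbb E_{w\sim N(0,I)}\big[\langle v(w),x\rangle\mathbb 1\{\langle w,x\rangle>0\}\big].$$

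This is the RKHS norm of the first-layer NTK $\kappa(u)=u(\pi-\arccos u)/(2\pi)$, where $u=\langle x,x'\rangle$.

We assume $\|h[k]\|_*\le B$ for all $k$. The complexity term $S$ of [1] then satisfies $S\le C\sqrt K B$. Conversely, after a constant coordinate is appended to the instances, $\|\cdot\|_*$ is at most $C$ times the depth-$L$ NTK norm (Lemma A.2).

**Neighborhood of initialization.** Let $\mathcal B(\omega)$ contain the parameters whose hidden matrices are each within $\omega$ of their initial values in spectral norm, and whose output matrices are within $\max\{1,\rho\}\omega$. It contains the Euclidean ball of radius $\omega$, the kind of neighborhood used in [1]. Set

$$\omega_*=\frac{\sqrt K B}{\rho\sqrt m},\qquad \mu=\frac{B^8}{\rho^2\epsilon^6}+\frac{B^2}{\epsilon^2}.$$

A parameter $\theta$ *resolves* $x$ if the score of the Bayes class at $x$ is below every other score by at least $\epsilon/2$.

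## 4 Proposed Constructions

**A cluster of $K$ classes.** Let $r=8\pi\epsilon^2/B^2$. In $\mathbb R^{K+1}$, put

$$x_0=e_0,\qquad x_i=\sqrt{1-r^2}\,e_0+re_i\quad(i\in[K]).$$

The distribution $\mathcal D$ draws $x_i$ uniformly from $x_1,\dots,x_K$. The label is $i$ with probability $\epsilon$, and otherwise uniform on $[K]$. Under 0-1 loss,

$$h(x_i)[k]=1-\frac{1-\epsilon}K-\epsilon\mathbb 1\{k=i\}.$$

Every instance has margin $\epsilon$, and $\|h[k]\|_*\le B$ (Lemma A.1). The case $\epsilon=1$ is noiseless.

Near initialization, only the few neurons that can switch on or off around the cluster can separate its points appreciably. Each offers essentially one adjustable number, its pre-activation at $x_0$. The $K$ heads must share these numbers. Long vectors give each class its own block of the first layer, and hence its own adjustable numbers.

**Weights for the upper bound.** Write row $j$ of $W_1$ as $\sqrt{2/m}\,w_j$ and row $k$ of $V$ as $\rho a_k/\sqrt m$, so that $w_j$ and $a_k$ are standard Gaussian. Let $v_k$ represent $h[k]$ with $\mathbb E|v_k|^2\le B^2$. Put

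$$M=4B^2/\epsilon,\qquad \tilde v_k=v_k\mathbb 1\{|v_k|\le M\},\qquad P=W_2^\top\cdots W_{L-1}^\top,$$

with $P=I$ when $L=2$. Let $U_k$ be the matrix whose row $j$ is

$$\frac{(Pa_k)[j]}{\rho m}\,\tilde v_k(w_j)^\top. \tag{4.1}$$

The parameter $\theta^*$ adds $\sum_kU_k$ to $W_1$ and changes nothing else.

## 5 Width Analysis

We begin with the lower bound.

**Theorem 5.1 [Lower Bound].** *Let $K\ge2$, $B\ge4$, $\rho,\lambda>0$, $m\ge C\log K$, and*

$$0<\epsilon\le\min\Big\{1,\ \frac{cB}{1+\lambda\sqrt K\max\{1,1/\rho\}}\Big\}.$$

*Put $\iota=2\log(mKB/\epsilon)$. With probability at least $0.9$ over $\theta_0$, the following holds. If some $\theta\in\mathcal B(\min\{c,\lambda\omega_*\})$ resolves more than half of $x_1,\dots,x_K$, then*

$$\lambda\ge\frac c\iota\qquad\text{and}\qquad m\ge\frac{cK\mu}{(1+\lambda)^4\iota^6}. \tag{5.1}$$

The regret analysis of [1] passes through $\mathbb E\|F-h\|_\infty$, and its query rule thresholds the gap between the two best scores. Theorem 5.1 constrains both.

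**Corollary 5.1 [Stream-based].** *Suppose either inequality in (5.1) fails. On the event of Theorem 5.1, every $\theta$ in the ball has $\mathbb E_x\|F(x;\theta)-h(x)\|_\infty\ge\epsilon/8$ under $\mathcal D$. Suppose a learner chooses $\theta_t$ in the ball before round $t$, predicts the class with the lowest score, and queries whenever the gap is below $\epsilon/2$. Then, for every $T$,*

$$\mathbf N(T)+\mathbf R(T)/\epsilon\ge T/2.$$

*Proof.* A fresh instance is unresolved with probability at least $1/2$. At such an instance the score error exceeds $\epsilon/4$, and the learner either queries or incurs regret $\epsilon$. ∎

The next theorem shows that both inequalities in (5.1) are tight at constant $\lambda$, up to logarithms.

**Theorem 5.2 [Upper Bound].** *Fix any $T$ unit vectors in any dimension, with $\|h[k]\|_*\le B$ for all $k$. Let $0<\epsilon\le B$, $\rho>0$, $\delta\in(0,1)$ and $\iota=\log(emKT/\delta)$. If $m\ge CK\mu\iota^3$, then with probability at least $1-\delta$,*

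$$|\theta^*-\theta_0|\le C\omega_*\qquad\text{and}\qquad\|F(x;\theta^*)-h(x)\|_\infty\le\epsilon\ \text{ at all $T$ vectors}.$$

*The long-vector network has a parameter with the same two properties as soon as $m\ge C\mu\iota^3$.*

Applied with accuracy $\epsilon/4$, Theorem 5.2 resolves every instance of $\mathcal D$. Together the two theorems give Table 1.

At the scale $\rho=K^{-1/2}$ of [1], the optimal width is $\widetilde\Theta(K^2B^8/\epsilon^6)$, whereas $\widetilde O(B^8/\epsilon^6)$ suffices for long vectors at the scale of [2]. One factor $K$ comes from the smaller initialization. The other comes from sharing the hidden layers, and it remains for every $\rho$.

The radius bound also matters for [1]. At $\rho=K^{-1/2}$, a ball of radius $O(S/\sqrt m)$ has $\lambda=O(K^{-1/2})$. Such a ball fails on $\mathcal D$ whenever $\sqrt K\ge C\iota$.

We next ask whether the factor $K$ is caused by the bound on the radius. Let $L=2$ and $\alpha_j=(a_k[j])_{k\le K}$. The linearization of $f_1$, with arbitrary coefficients, is

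$$\mathcal T=\Big\{x\mapsto\sum_{j\le m}\big(b_j\sigma(\langle w_j,x\rangle)+\alpha_j\langle u_j,x\rangle\mathbb 1\{\langle w_j,x\rangle>0\}\big):\ b_j\in\mathbb R^K,\ u_j\in\mathbb R^d\Big\}.$$

Its worst-case root-mean-square error per class is

$$\mathcal E(m,K)=\sup_{d,\nu,h}\ \mathbb E_{\theta_0}\inf_{F\in\mathcal T}K^{-1/2}\|F-h\|_{L^2(\nu)},$$

where $\nu$ ranges over distributions on the unit sphere of $\mathbb R^d$, and $h$ over $\mathbb R^K$-valued functions with every $\|h[k]\|_*\le1$.

**Theorem 5.3 [Unrestricted Weights].** *For $m\ge2$ and $K\ge1$,*

$$c\min\Big\{\sqrt{K/m},\ m^{-1/6}\Big\}\le\mathcal E(m,K)\le C\min\Big\{\sqrt{K/m},\ \Big(\frac{\log m}m\Big)^{1/6}\Big\}.$$

*For linearized long vectors, the corresponding error is at most $\sqrt{3/m}$.*

By scaling, accuracy $\epsilon$ at norm $B$ takes width $\widetilde\Theta\big((B/\epsilon)^2\min\{K,(B/\epsilon)^4\}\big)$. Unrestricted weights thus remove the growth in $K$ only beyond $K\approx(B/\epsilon)^4$. In that range, training the output layer alone is optimal up to a logarithm.

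## 6 Conclusion

Near initialization, the factor $K$ saved in forward passes returns in the width. This limits how far the computational advantage and the width condition of [1] can be improved within that regime.

Our results concern worst-case representation. Theorem 5.2 constructs good weights but does not show that SGD finds them at the optimal width. The distribution $\mathcal D$ is linearly separable, so the lower bound does not extend to weights far from initialization, and it does not conflict with the experiments of [1]. We leave open the exact dependence on $\lambda$ and a deep analogue of Theorem 5.3.

## A Bounds on the Norms

**Lemma A.1.** *If $B\ge4$ and $r\le1/4$, then $\mathcal D$ has $\|h[k]\|_*\le B$.*

*Proof.* The Gram matrix of $\kappa$ on $x_1,\dots,x_K$ is $(\frac12-t)I+t\mathbf 1\mathbf 1^\top$, where $t=\kappa(1-r^2)\in[\frac14,\frac12-\frac r{2\pi}]$. Hence $\|\mathbf 1\|_*\le2$ and $\|e_k\|_*\le\sqrt{2\pi/r}$. This gives $\|h[k]\|_*\le2+B/2\le B$. ∎

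We also use the expansion $\kappa(u)=u/4+u\arcsin(u)/(2\pi)=\sum_{n\ge1}c_nu^n$. Its coefficients are nonnegative and $O(n^{-3/2})$, and $c_n\ge cn^{-3/2}$ for even $n$.

**Lemma A.2.** *Let $H$ be the NTK matrix of [1] on the distinct instances, assumed invertible. Let $S_k^2=h[k]^\top H^{-1}h[k]$ and $S^2=\sum_kS_k^2$. Then $S_k\le C\|h[k]\|_*$. If $\|\cdot\|_*$ is computed after the map $x\mapsto(x,1)/\sqrt2$, then $\|h[k]\|_*\le CS_k$.*

*Proof.* In [1], $H=(H^L+\Sigma^L)/2$, where $H^0=\Sigma^0$ is the linear kernel, $\Sigma^l$ is the covariance kernel of layer $l$, and, entrywise,

$$H^l=H^{l-1}\big(\tfrac12+\tfrac1\pi\arcsin\Sigma^{l-1}\big)+\Sigma^l.$$

Thus $H^1\succeq2\kappa$, and Schur's product theorem gives $H^l\succeq H^{l-1}/2$. This proves the first claim.

The Maclaurin coefficients of $H^L$, and hence of $H$, are $O(n^{-3/2})$ by [16]. The $n$-th coefficient of $\kappa((1+u)/2)$ is $\sum_Nc_N\binom Nn2^{-N}$. The even $N$ in $[2n,2n+2\sqrt n+2]$ contribute at least $c(n+1)^{-3/2}$. So this kernel dominates $cH$, which proves the second claim. ∎

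## B Proof of Theorem 5.1

After decreasing $\lambda$ if necessary, we may assume $\omega:=\lambda\omega_*\le c$. Note that $r\le c$ and $e^\iota\ge mK/r$. We treat $f=f_1+f_2$; for $f=f_1$, delete the exploration layers.

The embedding is a fixed isometric image of

$$\Phi(g_1,g_{L-1})=\psi/|\psi|,\qquad\psi=(g_1/\sqrt{Km},\,g_{L-1}).$$

We may therefore regard the first exploration matrix as an $m\times2m$ Gaussian matrix acting on $\Phi$. Number the hidden layers of both networks $1,\dots,2L-2$. Layer $l$ has input $y_l$, pre-activation $z_l$ and output $g_l=\sigma(z_l)$. Here $y_L=\Phi(g_1,g_{L-1})$, and $y_l=g_{l-1}$ otherwise. The symbol $W_l$ denotes an initial matrix. For any layer quantity $q$, put

$$\Delta_iq(\theta)=q(x_i;\theta)-q(x_0;\theta).$$

By Gaussian concentration, the following hold with probability $1-CKe^{-cm}$:

- $\|W_l\|\le C$ for $l\ge2$;
- $|W_1(x_i-x_0)|\le Cr$ for all $i$;
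- $\frac12\le|g_l(x_0;\theta_0)|\le2$ for all $l$.

The first two derivatives of $\Phi$ are then bounded within distance $1/4$ of its initial argument $g^0$ at $x_0$. Induction over the layers gives, for all $\theta\in\mathcal B(\omega)$ and $0\le i\le K$,

$$|\Delta_iy_l(\theta)|,\ |\Delta_ig_l(\theta)|\le Cr,\qquad|z_l(x_i;\theta)-z_l(x_i;\theta_0)|\le C\omega. \tag{B.1}$$

The second-derivative bound also gives

$$\Delta_iy_L(\theta)=\Phi\big(g^0+(\Delta_ig_1(\theta),\Delta_ig_{L-1}(\theta))\big)-\Phi(g^0)+O(\omega r). \tag{B.2}$$

Let $G=(g_{L-1},g_{2L-2})$. For a large constant $C_1$, define

$$p=\omega^{2/3}+r\sqrt\iota,\qquad n=\lfloor C_1pm\rfloor,\qquad\zeta=\min\{r\sqrt{n\iota/m},\ \omega\}.$$

**Lemma B.1 (Covering the increments).** *With probability at least $0.95$, there is a set $\mathcal N$ of at most $e^{Cn\iota}$ arrays $\Xi=(\Xi_1,\dots,\Xi_K)$, determined by the hidden weights, with the following properties. Every array has $|\Xi_i|\le C\zeta$ for all $i$. For every $\theta\in\mathcal B(\omega)$, some $\Xi\in\mathcal N$ satisfies*

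$$|\Delta_iG(\theta)-\Delta_iG(\theta_0)-\Xi_i|\le C\omega r\qquad\text{for all }i.$$

*Proof.* Write $\sigma_b(t)=\sigma(b+t)-\sigma(b)$, applied coordinatewise. It is 1-Lipschitz in each of $b$ and $t$, and it lies between $0$ and $t$.

*Step 1: the list.* We show by induction that there is a list of at most $e^{A_ln\iota}$ candidates for $(\Delta_ig_1,\dots,\Delta_ig_l)_{i\le K}$, where $A_l$ is an integer constant. The list depends only on $W_1,\dots,W_l$, and it approximates every $\theta$ to within $C\omega r$ in each vector. We start from one empty candidate and $A_0=0$.

Each candidate for the earlier layers determines approximations $Y_i$ of $\Delta_iy_l$. For $l=1$ take $Y_i=x_i-x_0$, and for $l=L$ use (B.2). By (B.1), we may discard the candidates with some $|Y_i|>Cr$. Given $\theta$, put $b=z_l(x_0;\theta)$ and $z=z_l(x_0;\theta_0)$. For the candidate that approximates $\theta$,

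$$\Delta_ig_l(\theta)=\sigma_b(W_lY_i)+O(\omega r).$$

Let $\tau_0=C_0r\sqrt{\iota/m}$ and $\tau=C_0p/\sqrt m\ge\tau_0$. Call row $j$ *exceptional* if it is of one of three types.

1. $|z_j|\le2\tau$. Given the earlier layers, $z_j$ is Gaussian with variance at least $1/(2m)$. By Markov's inequality, there are at most $Cpm$ such rows in every layer, with probability $0.99$.
2. $|b_j-z_j|>\tau$. By (B.1), there are at most $C\omega^2/\tau^2\le Cpm$ such rows, because $\omega^2\le p^3$.
3. $|(W_lY_i)_j|>\tau_0$ for some $i$. For a fixed candidate and large $C_0$, the rows have this property independently, each with probability at most $e^{-3\iota}$. More than $A_{l-1}n$ rows have it with probability at most $e^{-2\iota(A_{l-1}n+1)}$. A union bound over the candidates leaves failure probability $e^{-2\iota}$.

Choose $C_1$ so that types 1 and 2 together account for at most $n$ rows. There are then at most $(A_{l-1}+1)n$ exceptional rows.

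On every other row, with $t=(W_lY_i)_j$, the numbers $b_j$, $b_j+t$, $z_j$ and $z_j+t$ have the same sign. Hence $\sigma_{b_j}(t)=\sigma_{z_j}(t)$. On the exceptional rows, round $b_j-z_j$ to a multiple of $\omega r/\sqrt m$. By (B.1), at most $C\sqrt m/r$ values can occur.

Therefore $\Delta_ig_l(\theta)=\sigma_{z+s}(W_lY_i)+O(\omega r)$ for all $i$, where the sparse shift $s$ belongs to a fixed set of size at most

$$(1+Cm^{3/2}/r)^{(A_{l-1}+1)n}\le e^{2(A_{l-1}+1)n\iota}.$$

Extending each candidate by each shift completes the induction, with $A_l=3A_{l-1}+2$.

*Step 2: the size of the arrays.* Put $t_i=W_l\Delta_iy_l(\theta_0)$. With probability $1-Ce^{-2\iota}$, we have $\|t_i\|_\infty\le\tau_0$ for all $i$ and $l$. The vector $\sigma_b(t_i)-\sigma_z(t_i)$ vanishes outside the rows of types 1 and 2, so its norm is at most $\sqrt n\,\tau_0$. Thus

$$|\Delta_ig_l(\theta)-\Delta_ig_l(\theta_0)|\le C|\Delta_iy_l(\theta)-\Delta_iy_l(\theta_0)|+C\omega r+\sqrt n\,\tau_0.$$

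Iterating with (B.2), and also using the second bound in (B.1), we obtain

$$|\Delta_iG(\theta)-\Delta_iG(\theta_0)|\le C\zeta+C\omega r.$$

If $n=0$, take $\mathcal N=\{0\}$. Otherwise $n\ge C_1pm/2$, so $\omega r\le C\zeta$. Subtract $\Delta_iG(\theta_0)$ from the candidates of Step 1, and keep the arrays whose vectors all have norm at most $C\zeta$. ∎

**Proof of Theorem 5.1.** Condition on hidden weights for which (B.1) and Lemma B.1 hold. Concatenate the two initial output rows of class $k$ as $\rho a_k/\sqrt m$, so that the $a_k\in\mathbb R^{2m}$ are independent standard Gaussian vectors. With probability $0.99$, all $|a_k|\le C\sqrt m$. Every $\theta$ then has an array $\Xi\in\mathcal N$ such that, for all $i,k$,

$$\big|F(x_i;\theta)[k]-F(x_0;\theta)[k]-\rho\langle a_k,\Xi_i\rangle\big|\le C\max\{1,\rho\}\sqrt m\,\omega r\le\epsilon/16. \tag{B.3}$$

The last inequality is the hypothesis on $\epsilon$.

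Suppose $\theta$ resolves the instances indexed by $I$, where $|I|>K/2$. For a permutation $\pi$ of $I$, sum $F(x_i;\theta)[\pi(i)]-F(x_i;\theta)[i]$ over $i\in I$. The terms at $x_0$ cancel, and (B.3) gives

$$\rho\sum_{i\in I}\langle a_{\pi(i)}-a_i,\Xi_i\rangle\ge\frac\epsilon4\,\#\{i:\pi(i)\ne i\}. \tag{B.4}$$

This is impossible if $n=0$, so assume $n\ge1$.

*Counting.* By (B.4), the identity is the strict minimizer of $\sum_{i\in I}\langle a_{\pi(i)},\Xi_i\rangle$. For fixed $(\Xi,I)$ this has probability at most $1/|I|!$, by exchangeability of the $a_k$. The probability that it happens for some pair is at most $e^{Cn\iota}2^K/\lceil K/2\rceil!$. This is below $0.01$ if $K>C_2n\iota$ for a large $C_2$, and then we are done. We may therefore assume

$$K\le C_2n\iota\le Cpm\iota. \tag{B.5}$$

*Amplitude.* Fix a cyclic permutation $\pi$ of each $I$. For fixed $(\Xi,I)$, the sum in (B.4) is a centered Gaussian with standard deviation at most $C\sqrt K\zeta$. With probability $0.99$, all these sums are at most $C\sqrt K\zeta\sqrt{n\iota+K}$. Put $\bar r=r\sqrt\iota$. By (B.4) and (B.5),

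$$\sqrt K\epsilon\le C\rho\zeta\sqrt{n\iota}\le C\rho\sqrt{m\iota}\,\min\{\bar rp,\ \omega\sqrt p\}.$$

Considering $\omega^{2/3}\ge\bar r$ and $\omega^{2/3}<\bar r$ separately shows that this minimum is at most $2\min\{\bar r\omega^{2/3},\omega\sqrt{\bar r}\}$. Substituting $\rho\sqrt m\,\omega=\lambda\sqrt KB$ and $B\sqrt r=\sqrt{8\pi}\,\epsilon$ yields

$$1\le C\lambda\iota\min\{\sqrt r\,\omega^{-1/3},\ 1\}.$$

Hence $\lambda\ge c/\iota$ and $\omega^{2/3}\le C\lambda^2\iota^2r$. Cubing the latter gives

$$m\ge\frac{cKB^8}{\lambda^4\iota^6\rho^2\epsilon^6}.$$

The same inequality gives $p\le C(1+\lambda)^2\iota^2r$, so (B.5) implies

$$m\ge\frac{cKB^2}{(1+\lambda)^2\iota^3\epsilon^2}.$$

These bounds prove (5.1). ∎

## C Proof of Theorem 5.2

Fix one of the $T$ vectors $x$ and a class $k$. The events below fail with total probability $Ce^{-\iota}$, so a union bound over $(x,k)$ completes the proof. We use throughout that $\|W_l\|\le C$ for $l\ge2$, and that all hidden outputs at $x$ initially have norm at least $1/2$.

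**Lemma C.1 (Radius).** *For a fixed $J\subseteq[K]$,*

$$\Big\|\sum_{i\in J}U_i\Big\|_F\le\frac{C\sqrt{|J|}\,B}{\rho\sqrt m}.$$

*Proof.* Since $M^2\iota\le mB^2$, Bernstein's inequality gives $\sum_j|\tilde v_i(w_j)|^2\le CmB^2$. We count this event once for each class $i$. Given the hidden weights, $\sum_{i\in J}U_i$ is linear in $(a_i)_{i\in J}$, with mean squared Frobenius norm at most $C|J|B^2/(\rho^2m)$. Its Lipschitz constant is at most $C\sqrt{|J|}M/(\rho m)$. Gaussian concentration gives the claim. ∎

We apply the lemma to $\{k\}$, $[K]\setminus\{k\}$ and $[K]$. The last choice gives $|\theta^*-\theta_0|\le C\omega_*$.

Let $D_l$ be the diagonal activation pattern of layer $l$ at $(x,\theta_0)$, with ties broken by fair coins. Define the backward vectors $q_{L-1}=a_k$ and $q_{l-1}=W_l^\top D_lq_l$.

**Lemma C.2 (One head).** *We have $\|q_l\|_\infty\le C\sqrt\iota$ for all $l$, and*

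$$|\rho\,q_1^\top D_1U_kx-h(x)[k]|\le\epsilon/2.$$

*Proof.* Put $\bar q_{L-1}=a_k$, $\bar q_{l-1}=W_l^\top\bar q_l$ and $\varphi(w)=\langle\tilde v_k(w),x\rangle\mathbb 1\{\langle w,x\rangle>0\}$. By (4.1),

$$\rho\,q_1^\top D_1U_kx=\frac1m\sum_jq_1[j]\,\bar q_1[j]\,\varphi(w_j). \tag{C.1}$$

We may compute as if $D_2,\dots,D_{L-1}$ consisted of fair coins independent of the weights. To see this, write $W_l=E_l\widetilde W_lE_{l-1}$ for $l\ge2$ and $a_k=E_{L-1}\tilde a$. Here $E_1=I$, and the other $E_l$ are independent uniform diagonal sign matrices. This preserves the law of the weights. Given $W_1$, $\widetilde W$, $\tilde a$ and the earlier signs, $E_l$ makes $D_l$ uniform. The recursions for $E_lq_l$ and $E_l\bar q_l$ involve only $\widetilde W$, $\tilde a$ and the patterns. Finally, the signs cancel in every product $q_l[j]\bar q_l[j]$.

In this model, given the higher layers, the pairs $(q_l[j],\bar q_l[j])$ are i.i.d. centered Gaussian with variances at most $C$. This gives the bound on $\|q_l\|_\infty$. Their covariance is $\gamma_l$, where

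$$\gamma_{L-1}=1,\qquad\gamma_{l-1}=\frac2m\langle D_lq_l,\bar q_l\rangle.$$

Thus $\gamma_{l-1}$ is an average of independent subexponential variables with mean $\gamma_l$. It follows that $|\gamma_1-1|\le C\sqrt{\iota/m}$.

The summands of (C.1) are conditionally i.i.d. with mean $\gamma_1\mathbb E\varphi$. For $s\ge2$, their $s$-th absolute moment is at most $C^ss!\,B^2M^{s-2}$. By Bernstein's inequality, (C.1) is within $C(B\sqrt{\iota/m}+M\iota/m)\le\epsilon/4$ of $\mathbb E\varphi$. Truncation costs $|\mathbb E\varphi-h(x)[k]|\le B^2/M=\epsilon/4$. ∎

**Proof of Theorem 5.2.** Let $\theta^{-k}$ be $\theta^*$ with $U_k$ removed.

*The other heads.* The hidden weights of $\theta^{-k}$ are independent of $a_k$, and they move $g_{L-1}(x)$ by at most $C\omega_*$. Hence

$$|f_1(x;\theta^{-k})[k]-f_1(x;\theta_0)[k]|\le C\rho\omega_*\sqrt\iota=CB\sqrt{K\iota/m}\le\epsilon/8.$$

If $f_2$ is present, its last hidden layer moves by at most $C\omega_*$ under $\theta^*$, independently of its output rows. Its contribution is also at most $\epsilon/8$.

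*The head itself.* Put $p=c\epsilon^2/(B^2\iota)$ and $\tau=p/\sqrt m$. The width condition gives $pm\ge\iota$ and $\omega_*^2\le p^3$. Taking difference quotients of the ReLUs, we have

$$f_1(x;\theta^*)[k]-f_1(x;\theta^{-k})[k]=\rho\,a_k^\top D'_{L-1}W_{L-1}\cdots W_2D_1'U_kx,$$

where each $D'_l$ is diagonal with entries in $[0,1]$.

An entry of $D'_l$ can differ from that of $D_l$ only if the initial pre-activation has magnitude at most $\tau$, or if it moves by more than $\tau$ under $\theta^*$ or $\theta^{-k}$. A Chernoff bound limits the first kind to $Cpm$ rows. There are at most $C\omega_*^2/\tau^2\le Cpm$ rows of the second kind. By telescoping, replacing every $D_l'$ by $D_l$ changes the expression by at most

$$\rho\sum_l\big|q_l^\top(D_l'-D_l)W_lD'_{l-1}\cdots D_1'U_kx\big|\le C\rho\sqrt{pm\iota}\,\|U_k\|_F\le CB\sqrt{p\iota}\le\epsilon/4.$$

Here the term $l=1$ is $q_1^\top(D_1'-D_1)U_kx$. Adding the error of Lemma C.2 gives a total of at most $\epsilon$.

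*Long vectors.* The input $e_k\otimes x$ meets only block $k$ of the first layer, and our construction changes no other layer. Apply the case of one head to each block, with failure probability $\delta/K$. The squared norms of the $K$ block perturbations sum to at most $C\omega_*^2$. ∎

## D Proof of Theorem 5.3

### D.1 Upper Bounds

First take $b_j=0$ and $u_j=m^{-1}\sum_k\alpha_j[k]v_k(w_j)$. Then

$$F(x)=\frac1m\sum_j\alpha_j\alpha_j^\top\varphi(w_j),\qquad\varphi(w)[k]=\langle v_k(w),x\rangle\mathbb 1\{\langle w,x\rangle>0\}.$$

This is unbiased for $h(x)$. Since $\mathbb E_\alpha|\alpha\alpha^\top\varphi|^2=(K+2)|\varphi|^2$, the mean squared error per class is at most $(K+2)/m$. Applying the case $K=1$ to each block gives the claim for long vectors.

Next take $u_j=0$. Write $h(x)[k]=\sum_n\sqrt{c_n}\langle t_n,x^{\otimes n}\rangle$ with $\sum_n|t_n|^2\le1$. Dropping the degrees above $N\ge2$ costs at most $CN^{-1/4}$ uniformly.

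The kernel $\kappa_\sigma(u)=\mathbb E\,\sigma(\langle w,x\rangle)\sigma(\langle w,x'\rangle)$ satisfies $u\kappa_\sigma'(u)=\kappa(u)$, so its $n$-th coefficient is $c_n/n$ for $n\ge1$. The truncated function therefore equals $\mathbb E[\beta(w)\sigma(\langle w,x\rangle)]$ for some $\beta$ with $\mathbb E\beta^2\le N$.

Replace $\beta$ by $\tilde\beta=\beta\mathbb 1\{|\beta|\le N^2\}$. Since $\mathbb P(|\beta|>N^2)\le N^{-3}$, Hölder's inequality bounds the cost by $CN^{-1/4}$. Splitting at $\sigma=C\sqrt{\log N}$ gives $\mathbb E[\tilde\beta^2\sigma^2]\le CN\log N$. With $b_j[k]=\tilde\beta(w_j)/m$, the mean squared error is thus at most

$$C\Big(N^{-1/2}+\frac{N\log N}m\Big).$$

Taking $N=\lceil(m/\log m)^{2/3}\rceil$ gives the second upper bound.

### D.2 Lower Bound

Let $d=2+D$ with $D=\lceil Cm\rceil$, and let a prime denote the first two coordinates of a vector. In that plane, for a small $r>0$, put $x_0=(1,0)$ and $x_\pm=(\cos r,\pm\sin r)$. The functional

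$$\Lambda F=F(x_+)+F(x_-)-2\cos r\,F(x_0)$$

vanishes on linear functions.

Put $\xi(w)=\Lambda(x\mathbb 1\{\langle w,x\rangle>0\})$. This vector is zero unless $w^\perp$ cuts the arc from $x_-$ to $x_+$, an event of probability $\eta=2r/\pi$. On that event, $\xi(w)$ is one of $\pm x_+,\pm x_-$, and $|\langle w,\xi(w)\rangle|\le r|w'|$.

Let $Z=(y,z)\in\mathbb R^2\times\mathbb R^D$ be standard Gaussian, and let $X=(y,z/\sqrt D)$. The distribution $\nu$ puts mass $1/6$ on each of $x_0,x_+,x_-$. Its other half is the law of $X/|X|$ after reweighting by $|X|^2/3$. By homogeneity, $\mathbb E|F(X)|^2\le6\|F\|_{L^2(\nu)}^2$ for $F\in\mathcal T$.

**Lemma D.1.** *Let $s=\mathbf 1/\sqrt K$. With probability at least $1/2$, every $F\in\mathcal T$ satisfies*

$$\langle s,\Lambda F\rangle^2\le Cmr\Big(r^2+\frac1K\Big)\|F\|_{L^2(\nu)}^2.$$

*Proof.* Write $\langle w_j,X\rangle=\langle\tilde w_j,Z\rangle$. With probability $0.9$, the Gram matrix of the $z$-parts of the $\tilde w_j$ has spectrum in $[1/2,2]$. Let $q_1,\dots,q_m$ be the normalized dual basis of these parts, viewed in $\{0\}\times\mathbb R^D$. Then $q_j\perp\tilde w_i$ for $i\ne j$, and $\gamma_j:=\langle q_j,\tilde w_j\rangle\in[2^{-1/2},2^{1/2}]$. The Gram matrix of the $q_j$ has norm at most $4$.

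We can transfer any multiple of $w_j$ from $u_j$ into $b_j$ without changing $F$. So we may assume that $\langle u_j,X\rangle$, as a function of $Z$, is constant along $q_j$.

Put $t_j=\langle q_j,Z\rangle$ and $\chi_j=\mathbb E[\langle u_j,X\rangle\langle w_j,X\rangle]$. Let $\beta_n$ be the $n$-th derivative at zero of the density of $N(0,\varsigma^2)$, where $\varsigma=|\tilde w_j|$. Thus

$$\beta_0=\frac1{\sqrt{2\pi}\,\varsigma},\qquad\beta_2=-\frac{\beta_0}{\varsigma^2},\qquad\beta_4=\frac{3\beta_0}{\varsigma^4}.$$

Every neuron other than $j$ is affine along $q_j$. For the Hermite polynomials $\mathrm{He}_n$, Gaussian integration by parts therefore gives

$$\begin{aligned}
\mathbb E[F(X)\,\mathrm{He}_2(t_j)]&=\gamma_j^2(\beta_0b_j+\beta_2\chi_j\alpha_j),\\
\mathbb E[F(X)\,\mathrm{He}_4(t_j)]&=\gamma_j^4(\beta_2b_j+\beta_4\chi_j\alpha_j),\\
\mathbb E[F(X)\,\mathrm{He}_3(t_j)\,y_i]&=\gamma_j^3\big(w_j[i](\beta_2b_j+\beta_4\chi_j\alpha_j)+\beta_2u_j[i]\alpha_j\big),\qquad i=1,2.
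\end{aligned}$$

Let $Q_j$ be the sum of the norms of these four vectors. We have $\beta_0\beta_4-\beta_2^2=2\beta_0^2/\varsigma^4$ and $\frac12\le\varsigma^2\le2+|w_j'|^2$. Solving the equations gives

$$|b_j|+|\alpha_j||u_j'|\le C(1+|w_j'|)^CQ_j.$$

For each of the four families of test functions, the Gram matrix is a constant times an entrywise power of the Gram matrix of the $q_j$. Entrywise powers do not increase the norm of a correlation matrix. Bessel's inequality thus gives $\sum_jQ_j^2\le C\,\mathbb E|F(X)|^2$.

Now $\Lambda F=\sum_j\big(b_j\langle w_j,\xi(w_j)\rangle+\alpha_j\langle u_j,\xi(w_j)\rangle\big)$. By Cauchy–Schwarz,

$$\langle s,\Lambda F\rangle^2\le C\|F\|^2_{L^2(\nu)}\sum_j\mathbb 1\{\xi(w_j)\ne0\}\,(1+|w_j'|)^C\Big(r^2+\frac{\langle s,\alpha_j\rangle^2}{|\alpha_j|^2}\Big).$$

The last sum does not depend on $F$. The direction of $w_j'$, its length and $\alpha_j$ are independent, so the sum has expectation at most $Cmr(r^2+1/K)$. Markov's inequality completes the proof. ∎

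Choose $r=c\min\{K/m,\,m^{-1/3}\}$, so that Lemma D.1 gives $|\langle s,\Lambda F\rangle|\le\frac12\|F\|_{L^2(\nu)}$. Let every coordinate of $h$ be represented by $v=\xi/\sqrt\eta$. Then $\|h[k]\|_*\le1$, $|h(x)[k]|\le\sqrt\eta$ everywhere, and $\Lambda h[k]=\sqrt\eta$. Since each of $x_0,x_\pm$ has mass $1/6$, every $F\in\mathcal T$ satisfies

$$\sqrt{K\eta}=\langle s,\Lambda h\rangle\le C\|F-h\|_{L^2(\nu)}+\tfrac12\big(\|F-h\|_{L^2(\nu)}+\sqrt{K\eta}\big).$$

With probability at least $1/2$, the error per class is therefore at least $c\sqrt r$ for all $F\in\mathcal T$. Hence $\mathcal E(m,K)\ge c\min\{\sqrt{K/m},\,m^{-1/6}\}$. ∎
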